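# SHARP EXPONENTIAL BOUNDS FOR THE $L_1$ ERROR OF PARTITIONING REGRESSION ESTIMATES WITH BOUNDED RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $J_n$ be the $L_1$ error of a partitioning regression estimate whose partition does not depend on the data, and let $|Y|\le K$. For every sample size, partition and distribution,

$$\mathbb P(|J_n-\mathbb EJ_n|>K\varepsilon)\le 2\exp\Big(-\frac{n\varepsilon^2}{2(1+C\kappa^{1/4})}\Big).$$

Here $C$ is absolute, and $\kappa\le1$ is at most the number of cells divided by $n$. Under the usual conditions on the partitions we also find the best distribution-free exponent of $\mathbb P(J_n>K\varepsilon)$. It equals the exponent of a single sample mean for $\varepsilon\le0.745\ldots$, and is smaller for larger $\varepsilon<2$. No estimate that is consistent for all distributions with $|Y|\le K$ has a better exponent. In particular, the best constant in the bound of Devroye and Györfi, given by them as $1/400$, is $1/2$.

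## INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times[-K,K]$. Write $\mu$ for the law of $X$, and put $m(x)=\mathbb E(Y\mid X=x)$. Take a nonrandom, finite or countable Borel partition $\mathcal P_n=\{A_1,A_2,\dots\}$. On a cell containing observations, the partitioning estimate $m_n$ is the average of their responses. On an empty cell it is $\bar Y=n^{-1}\sum_iY_i$. All our theorems remain true if empty cells receive a fixed constant in $[-K,K]$ instead. The error is

$$J_n=\int|m_n-m|\,d\mu .$$

Devroye and Györfi (1985) assumed that, for every ball $S$,

$$\text{the number of cells of }\mathcal P_n\text{ meeting }S\text{ is }o(n),\tag{1}$$

$$\text{the largest diameter of these cells tends to }0.\tag{2}$$

They proved that for each distribution and each $\varepsilon>0$,

$$\mathbb P(J_n>K\varepsilon)\le e^{-cn\varepsilon^2}\qquad(n\ge n_0),\tag{3}$$

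with $c=1/400$. For the deviation of one sample mean, the constant is $1/2$ (Hoeffding, 1963). The estimate $m_n$ consists of many means, each with a random denominator that can be very small. We ask whether these denominators cost anything in the tail of $J_n$.

The known proofs pay for them separately. One observation can change $J_n$ by as much as $2K\mu(A_j)$, so the inequality of McDiarmid (1989) gives no useful general bound for $J_n$. It is applied instead to a modified estimate whose denominators are replaced by their expectations. See Devroye, Györfi and Lugosi (1996, Chapter 9), where the constant for discrimination is $1/32$, and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 23). That route gives neither the best constant nor the fluctuation of $J_n$ about its mean.

The closest sharp results concern histogram density estimates, which have no random denominators. For these, Devroye (1991) gives concentration about the mean, and Beirlant, Devroye, Györfi and Vajda (2001) give the exact exponent. McAllester and Ortiz (2003) proved concentration about the mean, with absolute constants, for the missing mass and for the error probability of the histogram classifier. We borrow their method of conditioning on the cell counts and using negative association.

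Our lower bound uses the change of measure of Bahadur (1960); see Kester and Kallenberg (1986) for the parametric theory. The main new tool is a form of Pinsker's inequality in which conditional distances are averaged under the true marginal rather than the empirical one (Lemma 2).

## MAIN RESULTS

Put

$$\kappa=\sum_j\min\{\mu(A_j),1/n\}.$$

Always $\kappa\le1$, and $\kappa\le k/n$ for a partition with $k$ cells. Condition (1) implies $\kappa\to0$ for every $\mu$, because the cells missing $S$ contribute at most $\mu(S^c)$.

**Theorem 1** *There is an absolute constant $C$ such that, for every $n$, every partition, every distribution with $|Y|\le K$ and every real $\theta$,*

$$\log\mathbb E\exp\big(n\theta(J_n-\mathbb EJ_n)/K\big)\le\frac{n\theta^2}{2}(1+C\kappa^{1/4}).\tag{4}$$

*Consequently, for either sign and all $\varepsilon>0$,*

$$\mathbb P\big(\pm(J_n-\mathbb EJ_n)>K\varepsilon\big)\le\exp\Big(-\frac{n\varepsilon^2}{2(1+C\kappa^{1/4})}\Big).$$

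To describe the exact exponent, let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence. Let $\pi_a$ be the law on $\{-1,1\}$ with mean $a$, and set

$$L(t)=\min\{D(\pi_a\|\pi_b):|a-b|=t\},\qquad0\le t\le2 .$$

By the theorems of Hoeffding and Cramér, $L(\varepsilon)$ is the best distribution-free exponent of $\mathbb P(|\bar Y-\mathbb EY|>K\varepsilon)$. Let $\tau=0.7968\ldots$ be the positive root of $\tau=1-e^{-2\tau}$, and let $t_*=2-1/\tau\approx0.745$. Define

$$I(t)=\begin{cases}L(t),&0\le t\le t_*,\\ L(t_*)-\log\big(\tau(2-t)\big),&t_*<t\le2,\end{cases}$$

so that $I(2)=L(2)=\infty$.

**Theorem 2** *Let $|Y|\le K$. Choose any $k$ cells, with union $U$. Let $\bar m$ be the cellwise $\mu$-average of $m$, and put*

$$\beta=\int_U|\bar m-m|\,d\mu+2K\mu(U^c).$$

*For every $n$ and $0<\varepsilon<2$,*

$$\mathbb P(J_n>\beta+K\varepsilon)\le\exp\Big(-\big(\sqrt{nI(\varepsilon)}-\sqrt{2k}\big)_+^2\Big),\tag{5}$$

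$$\mathbb P\big(J_n>\beta+2K\sqrt{k/n}+K\varepsilon\big)\le e^{-n\varepsilon^2/2}.\tag{6}$$

*Under (1) and (2),*

$$\limsup_{n\to\infty}\mathbb P(J_n>K\varepsilon)^{1/n}\le e^{-I(\varepsilon)}.\tag{7}$$

The last theorem concerns individual distributions. Define

$$\rho_x(a)=\inf_{w\in\mathbb R}\mathbb E\big(e^{w(Y-a)}\mid X=x\big),$$

$$R(\varepsilon)=\sup\Big\{\int\rho_x(g(x))\,\mu(dx):\ |g|\le K,\ \int|g-m|\,d\mu>K\varepsilon\Big\},$$

where $g$ is Borel and $\sup\emptyset=0$.

Say that the distribution has *full range* if both $-K$ and $K$ lie in the support of $Y$ given $X=x$, for $\mu$-almost all $x$. This includes every response $Y=\pm K$ with $|m|<K$. Call a sequence of estimates *consistent* if its $L_1$ error tends to zero in probability for every distribution with $|Y|\le K$.

**Theorem 3** *Let $|Y|\le K$ and $0<\varepsilon<2$.*

*(a) Under (1) and (2), $\limsup\mathbb P(J_n>K\varepsilon)^{1/n}\le R(\varepsilon-)$.*

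*(b) If the distribution has full range, then every consistent sequence $\hat m_n$, of whatever form, satisfies*

$$\liminf_{n\to\infty}\mathbb P\Big(\int|\hat m_n-m|\,d\mu>K\varepsilon\Big)^{1/n}\ge R(\varepsilon).$$

*(c) For each $\delta>0$ there is a distribution of full range, with $X$ uniform on $[0,1]^d$ and $Y=\pm K$, for which $R(\varepsilon)>e^{-I(\varepsilon)}-\delta$.*

**Remark 1** Lemma 1 shows that $I(\varepsilon)>\varepsilon^2/2$ for $\varepsilon>0$, and that $I(\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$. Thus, under (1) and (2), inequality (3) holds with $c=1/2$. By Theorem 3, no consistent estimate satisfies it for all distributions and all $\varepsilon$ with a larger $c$.

The random denominators leave the worst-case exponent unchanged exactly when $\varepsilon\le t_*$. Beyond $t_*$, the proof of Theorem 3 exhibits a cheaper way of making a large error, which leaves a region of positive mass almost without observations.

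**Remark 2** The function $R$ is monotone. Hence, under (1), (2) and full range, $\mathbb P(J_n>K\varepsilon)^{1/n}\to R(\varepsilon)$ for all but countably many $\varepsilon$. At these levels the partitioning estimate has the best exponent among consistent estimates at each such distribution.

**Remark 3** Theorem 1 gives $\operatorname{Var}J_n\le(1+C\kappa^{1/4})K^2/n$. So $J_n/\mathbb EJ_n\to1$ in probability whenever $\sqrt n\,\mathbb EJ_n\to\infty$.

Some correction in $\kappa$ is necessary when empty cells receive $\bar Y$. Let $X$ be uniform on $[0,1]$ and $Y=\pm1$. In each of $[0,u)$ and $[u,1]$, let $m=1$ on a fraction $\delta$ of the interval and $m=0$ elsewhere. Keep $[u,1]$ as one cell, with response average $\bar Y'$, and cut $[0,u)$ into $n^2$ equal cells. Then $\kappa\to u$, and with probability tending to one,

$$J_n=\delta+(1-2\delta)\big((1-u)\bar Y'+u\bar Y\big)+O(1/n).$$

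Hence $\sqrt n(J_n-\mathbb EJ_n)$ is asymptotically normal with variance $(1-2\delta)^2(1-\delta^2)(1+u-u^2)$, which exceeds $1$ for small $\delta$. The best power of $\kappa$ in (4) therefore lies between $1/4$ and $1$. We have not determined it.

## PROOFS

By scaling, take $K=1$, and ignore cells of measure zero. Let $p_j=\mu(A_j)$ and $\lambda_j=np_j$. Let $N_j$ be the number of observations in $A_j$, let $a_j$ be the value of $m_n$ there, and put $b_j=\mathbb E(Y\mid X\in A_j)$. Besides the inequalities of Hoeffding and McDiarmid, we use four published facts.

**(F1)** (Fedotov, Harremoës and Topsøe, 2003.) The function

$$t(z)=z\big(1-(\coth z-1/z)^2\big)=2\coth z-\frac z{\sinh^2z}-\frac1z$$

is an increasing diffeomorphism of $(0,\infty)$ onto $(0,2)$, and

$$L(t(z))=\log\frac z{\sinh z}+z\coth z-\frac{z^2}{\sinh^2z},\qquad L'(t(z))=z.$$

**(F2)** (Agrawal, 2020.) If $Q$ is the empirical law of $n$ independent draws from a law $P$ on at most $r$ points, then $\mathbb Ee^{snD(Q\|P)}\le(1-s)^{-(r-1)}$ for $0\le s<1$.

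**(F3)** (Joag-Dev and Proschan, 1983.) If the functions $f_j\ge0$ are all nonincreasing, or all nondecreasing, then $\mathbb E\prod_jf_j(N_j)\le\prod_j\mathbb Ef_j(N_j)$ for finite products. In our applications, bounded convergence extends this to countable products.

**(F4)** (Devroye and Györfi, 1985, Lemma 2.) Assume (2). If $f$ is bounded and Borel, with cellwise $\mu$-average $\bar f$, then $\sum_{A_j\cap S\ne\emptyset}\int_{A_j}|\bar f-f|\,d\mu\to0$ for every ball $S$.

**Lemma 1** *The function $\psi=e^{-I}$ is continuous, decreasing and concave on $[0,2]$. It satisfies $\psi\ge e^{-L}$, with strict inequality on $(t_*,2)$. Moreover, $I(t)>t^2/2$ for $t>0$, and $I(t)\sim t^2/2$ as $t\to0$.*

**Proof** By (F1), the second derivative of $e^{-L}$ at $t(z)$ has the sign of

$$z^2t'(z)-1=\frac{z^2(2z\coth z-3)}{\sinh^2z}.$$

Since $z\coth z$ increases, there is a $t_1$ such that $e^{-L}$ is strictly concave on $[0,t_1]$ and convex on $[t_1,2]$. It tends to zero at $2$.

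The equation defining $\tau$ gives

$$\tau\coth\tau=2-\tau<3/2,\qquad\tau^2/\sinh^2\tau=4(1-\tau).$$

Thus $t(\tau)=t_*<t_1$. The tangent to $e^{-L}$ at $t_*$ is $e^{-L(t_*)}\tau(2-t)$, which equals $\psi(t)$ for $t\ge t_*$. So $\psi$ is continuous, decreasing and concave. This tangent lies strictly above $e^{-L}$ on $(t_*,t_1]$ by strict concavity. It does so on $[t_1,2)$ by convexity, as both functions vanish at $2$.

Finally, $t(z)<z$, and $t(z)\sim z$ as $z\to0$. Hence $L'(t)>t$ for $t>0$, and $L'(t)\sim t$ at zero. On $(t_*,2)$ we have $I'(t)=1/(2-t)\ge t$. ∎

**Lemma 2** *Let $P$ and $Q$ be laws on $\{0\}\cup(\{1,\dots,k\}\times\{-1,1\})$, giving masses $p_j$ and $q_j$ to the index $j=0,\dots,k$, with $Q\ll P$. For $j\ge1$, let $t_j$ be the distance between the two conditional means of the sign given $j$ if $q_j>0$, and let $t_j=2$ if $q_j=0$. Then*

$$D(Q\|P)\ge I\Big(\sum_{j=1}^kp_jt_j\Big).$$

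**Proof** Put $t_0=0$. The chain rule gives

$$D(Q\|P)\ge\sum_{q_j>0}q_j\Big(\log\frac{q_j}{p_j}+L(t_j)\Big).$$

Apply Jensen's inequality first with the weights $q_j$, and then with the weights $p_j$:

$$e^{-D(Q\|P)}\le\sum_{q_j>0}p_je^{-L(t_j)}\le\sum_{j=0}^kp_j\psi(t_j)\le\psi\Big(\sum_jp_jt_j\Big).\qquad∎$$

**Lemma 3** *For any $k$ cells, numbered $1,\dots,k$, let $V=\sum_{j\le k}p_j|a_j-b_j|$. Then*

$$\log\mathbb Ee^{snI(V)}\le\frac{2ks}{1-s}\qquad(0<s<1),\tag{8}$$

$$\log\mathbb Ee^{n\theta V}\le\frac{n\theta^2}2+2\theta\sqrt{nk}\qquad(\theta>0).\tag{9}$$

**Proof** Given the data, draw independent signs $\tilde Y_i$ with means $Y_i$. Record observation $i$ as $(j,\tilde Y_i)$ if $X_i\in A_j$ with $j\le k$, and as $0$ otherwise. The records are independent, with a common law $P$ on $2k+1$ points. Under $P$ the sign has conditional mean $b_j$ given $j$.

Let $Q$ be the empirical law of the records, and let $\tilde V=\sum p_jt_j$ as in Lemma 2. On an occupied cell, $a_j$ is the conditional expectation of the average sign given the data. On an empty cell, $|a_j-b_j|\le2=t_j$. Therefore $V\le\mathbb E(\tilde V\mid\text{data})$.

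The function $I=-\log\psi$ is increasing and convex. Jensen's inequality, Lemma 2 and (F2) give

$$\mathbb Ee^{snI(V)}\le\mathbb Ee^{snI(\tilde V)}\le\mathbb Ee^{snD(Q\|P)}\le(1-s)^{-2k}.$$

This implies (8).

For (9), use $\theta V\le\theta^2/(2s)+sI(V)$ with $s=1/(1+x)$. By (8),

$$\log\mathbb Ee^{n\theta V}\le n\theta^2(1+x)/2+2k/x .$$

Take the infimum over $x>0$. ∎

**Proof of Theorem 2** We have $J_n\le\beta+V$. If $nI(\varepsilon)>2k>0$, apply Markov's inequality to (8) with $1-s=\sqrt{2k/(nI(\varepsilon))}$. This gives (5), and the other cases of (5) are trivial.

Inequality (6) follows from (5) at the level $\varepsilon+2\sqrt{k/n}$, since $I(t)\ge t^2/2$. If that level is at least $2$, the probability is zero.

For (7), choose the cells meeting a ball $S$. Then $k=o(n)$ by (1), and $\limsup\beta\le2\mu(S^c)$ by (F4). Apply (5) at any level $\varepsilon'<\varepsilon$, with $S$ large enough, and let $\varepsilon'\uparrow\varepsilon$. ∎

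Lemma 3 will give (4) when $|\theta|$ is not too small. The next two lemmas handle small $|\theta|$. From here to the end of the proof of Theorem 1, $c$ and $C$ are positive absolute constants that may change from line to line. We shall show that several random variables $W$ satisfy

$$\log\mathbb Ee^{\theta W}\le C\theta^2n\sqrt\kappa\qquad(|\theta|\le c).\tag{10}$$

By the Cauchy–Schwarz inequality, the sum or difference of two such variables satisfies (10) again. The same inequality gives

$$\sum_j\min(\lambda_j,\sqrt{\lambda_j})=\sum_j\sqrt{\lambda_j\min(\lambda_j,1)}\le n\sqrt\kappa.\tag{11}$$

For a bounded $W$ with an independent copy $W'$, convexity gives

$$\mathbb Ee^{\theta(W-\mathbb EW)}\le\mathbb E\cosh\big(\theta(W-W')\big)\le\mathbb E\cosh(2\theta W).\tag{12}$$

Finally, a binomial variable $N$ with mean $\lambda\ge1$ satisfies $\mathbb Ee^{t(N-\lambda)}\le\exp(\lambda(e^t-1-t))$. Hence, for $x\ge0$,

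$$\mathbb P(N\le\lambda-x)\le e^{-x^2/(2\lambda)},\qquad\mathbb Ee^{|N-\lambda|/\sqrt\lambda}\le2e.\tag{13}$$

**Lemma 4** *Let $h_j:\{0,1,\dots\}\to[0,2]$ be nonincreasing, and suppose that*

$$|h_j(r)-h_j(s)|\le|1/r-1/s|^{1/2}\qquad(r,s\ge1).\tag{14}$$

*Then $\sum_j\lambda_j\big(h_j(N_j)-\mathbb Eh_j(N_j)\big)$ satisfies (10).*

**Proof** Drop the index, and put $W=\lambda\big(h(N)-h(\lceil\lambda\rceil)\big)$. By (F3), (11) and (12), it suffices to prove

$$\log\mathbb E\cosh(2\theta W)\le C\theta^2\min(\lambda,\sqrt\lambda)\qquad(|\theta|\le1/64).$$

Since $|W|\le2\lambda$, this is immediate for $\lambda\le1$.

Let $\lambda>1$, and put $T=\lambda^{-1/4}W\mathbf 1\{N\ge\lambda/2\}$. By (14),

$$T^2/2\le(|N-\lambda|+1)/\sqrt\lambda .$$

So $\mathbb Ee^{T^2/2}\le2e^2<15$ by (13), and $\mathbb ET^{2r}\le15\cdot2^rr!$. As $(2r)!\ge2^r(r!)^2$,

$$\mathbb E\cosh(tT)\le1+15\sum_{r\ge1}\frac{t^{2r}}{r!}\le e^{15t^2}.$$

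The event $N<\lambda/2$ has probability at most $e^{-\lambda/8}$. On it we use $\cosh x-1\le x^2e^{|x|}/2$. Altogether,

$$\mathbb E\cosh(2\theta W)\le e^{60\theta^2\sqrt\lambda}+8\theta^2\lambda^2e^{4|\theta|\lambda-\lambda/8}\le e^{60\theta^2\sqrt\lambda}+C\theta^2 .$$

This gives the required bound. ∎

**Lemma 5** *For $|\theta|\le1/32$, put*

$$g_j(r)=\min\Big\{\frac{\theta^2\lambda_j^2}{2\max(r,1)},\ 2|\theta|\lambda_j\Big\}.$$

*Then*

$$\log\mathbb E\exp\sum_jg_j(N_j)\le\frac{n\theta^2}2\big(1+\theta^2+C\sqrt\kappa\big).$$

**Proof** The $g_j$ are nonincreasing, so by (F3) we may treat each cell separately. If $\lambda\le1$, then $g\le\theta^2\lambda/2$.

Let $\lambda>1$. On $\{N\ge\lambda/2\}$ we have $\lambda^2/N\le\lambda+2(\lambda-N)_+$, so

$$g(N)\le\theta^2\lambda/2+\theta^2(\lambda-N)_+ .$$

By (13), for $t\ge0$,

$$\mathbb Ee^{t(\lambda-N)_+}\le1+t\int_0^\infty e^{tx-x^2/(2\lambda)}dx\le\exp\big(t\sqrt{2\pi\lambda}+t^2\lambda/2\big).$$

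On the remaining event, $e^g-1\le ge^g$ gives

$$\mathbb E\big[(e^{g(N)}-1)\mathbf 1\{N<\lambda/2\}\big]\le\tfrac12\theta^2\lambda^2e^{2|\theta|\lambda-\lambda/8}\le C\theta^2 .$$

Taking $t=\theta^2$, we obtain

$$\log\mathbb Ee^{g(N)}\le\theta^2\lambda(1+\theta^2)/2+C\theta^2\sqrt\lambda .$$

Sum over the cells and use (11). ∎

**Proof of Theorem 1** Let

$$\varphi_j(y)=\frac1{p_j}\int_{A_j}|y-m|\,d\mu .$$

On $[-1,1]$ this function is convex and $1$-Lipschitz, with values in $[0,2]$. Also $J_n=\sum_jp_j\varphi_j(a_j)$.

*Small $|\theta|$.* Let $J^\circ$ be the error obtained when empty cells receive the constant $\mathbb EY$. (If they already receive a constant, keep it, so that $J^\circ=J_n$.) With $\mathbf N=(N_j)$, write $n(J_n-\mathbb EJ_n)=W_1+W_2+W_3$, where

$$W_1=n\big(J^\circ-\mathbb E(J^\circ\mid\mathbf N)\big),\qquad W_2=n\big(\mathbb E(J^\circ\mid\mathbf N)-\mathbb EJ^\circ\big),$$

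$$W_3=n(J_n-J^\circ)-n\mathbb E(J_n-J^\circ).$$

Given $\mathbf N$, the variable $W_1$ is a sum of independent centered terms, one for each occupied cell. The term of cell $j$ is bounded by $2\lambda_j$. It depends on $N_j$ independent responses, and each of them can change it by at most $2\lambda_j/N_j$. By the moment generating function form of McDiarmid's inequality, its conditional logarithmic moment generating function at $\theta$ is at most $g_j(N_j)$. Lemma 5 yields

$$\log\mathbb Ee^{\theta W_1}\le\frac{n\theta^2}2(1+\theta^2+C\sqrt\kappa)\qquad(|\theta|\le1/32).\tag{15}$$

Next, $n\mathbb E(J^\circ\mid\mathbf N)=\sum_j\lambda_jh_j(N_j)$, where $h_j(0)\in[0,2]$ and $h_j(r)=\mathbb E\varphi_j(\bar Y_{j,r})$ for $r\ge1$. Here $\bar Y_{j,r}$ is the mean of the first $r$ terms of an independent sequence with the law of $Y$ given $X\in A_j$. These means form a reverse martingale and $\varphi_j$ is convex, so $h_j$ is nonincreasing on $r\ge1$. Condition (14) holds because

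$$\mathbb E(\bar Y_{j,r}-\bar Y_{j,s})^2\le|1/r-1/s|.$$

Put $\tilde h_j(r)=(h_j(1)-h_j(0))_+\mathbf 1\{r=0\}$. Lemma 4 applies to both $h_j+\tilde h_j$ and $\tilde h_j$. Thus $W_2$ satisfies (10).

For $W_3$, let $M=\sum_jp_j\mathbf 1\{N_j=0\}$. Since $\mathbb EM\le\sum_jp_je^{-np_j}\le\kappa$,

$$n|J_n-J^\circ|\le nM|\bar Y-\mathbb EY|\le|U_1|+|U_2|,$$

where $U_1=\kappa n(\bar Y-\mathbb EY)$ and $U_2=2n(M-\mathbb EM)$. The variable $U_1$ satisfies (10) by Hoeffding's lemma, and $U_2$ does so by Lemma 4. By (12) and convexity,

$$\mathbb Ee^{\theta W_3}\le\tfrac12\mathbb E\cosh(4\theta U_1)+\tfrac12\mathbb E\cosh(4\theta U_2).$$

So $W_3$ satisfies (10), and hence so does $W_2+W_3$.

Take $\alpha=\kappa^{1/4}/2$. For $|\theta|\le c\kappa^{1/4}$, Hölder's inequality, (15) and (10) give

$$\begin{aligned}\log\mathbb Ee^{n\theta(J_n-\mathbb EJ_n)}&\le(1-\alpha)\log\mathbb Ee^{\theta W_1/(1-\alpha)}+\alpha\log\mathbb Ee^{\theta(W_2+W_3)/\alpha}\\&\le\frac{n\theta^2}{2(1-\alpha)}\big(1+4\theta^2+C\sqrt\kappa\big)+\frac{C\theta^2n\sqrt\kappa}{\alpha}.\end{aligned}$$

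This proves (4) in that range.

*The remaining $\theta$.* Apply Lemma 3 to the $k$ cells with $p_j\ge1/n$. Let $u$ be the total mass of the other cells, so that $\kappa=u+k/n$. Then

$$\Big|J_n-\sum_jp_j\varphi_j(b_j)\Big|\le V+2u,$$

and therefore $|J_n-\mathbb EJ_n|\le V+\mathbb EV+4u$. Dividing (9) by $\theta$ and letting $\theta\downarrow0$ gives $\mathbb EV\le2\sqrt{k/n}$. Another application of (9) gives

$$\log\mathbb Ee^{n\theta(J_n-\mathbb EJ_n)}\le\frac{n\theta^2}2+4n|\theta|\big(\sqrt{k/n}+u\big)\le\frac{n\theta^2}2\Big(1+\frac{16\sqrt\kappa}{|\theta|}\Big).$$

For $|\theta|>c\kappa^{1/4}$ this proves (4). The tail bounds follow by Markov's inequality. ∎

**Proof of Theorem 3** (a) Put $M_x(w)=\mathbb E(e^{wY}\mid X=x)$, and let $M_j(w)$ be its $\mu$-average over $A_j$. Fix a ball $S$ and $0<\eta<\min(1,\varepsilon)$. Set $\Lambda=\eta^{-1}\log(1/\eta)$, and let $G$ be a finite $\eta$-net in $[-\Lambda,\Lambda]$. For $|a|\le1$, let $T_xa$ be the point of $[a-\eta,a+\eta]$ nearest to $m(x)$. We claim that

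$$\min_{w\in G}e^{-wa}M_x(w)\le e^{2\eta}\big(\rho_x(T_xa)+\eta\big).\tag{16}$$

Moving $w$ by at most $\eta$ changes $e^{-wa}M_x(w)$ by a factor of at most $e^{2\eta}$. It is therefore enough to bound the minimum over $[-\Lambda,\Lambda]$ by $\rho_x(T_xa)+\eta$.

If $T_xa=m(x)$, then $\rho_x(T_xa)=1$, and we take $w=0$. Otherwise, by symmetry, assume $T_xa=a-\eta>m(x)$. The convex function $F(w)=e^{-w(a-\eta)}M_x(w)$ has $F(0)=1$ and $F'(0)<0$. If its infimum over $\mathbb R$ is attained at some $w\in[0,\Lambda]$, use that $w$. If not, then $F(\Lambda)\le1$, so $e^{-\Lambda a}M_x(\Lambda)\le e^{-\Lambda\eta}=\eta$. This proves (16).

For each cell meeting $S$, choose $w_j\in G$ minimizing $e^{-wa_j}M_j(w)$. On that cell define

$$f(x,y)=w_jy-\eta\lfloor w_ja_j/\eta\rfloor .$$

Put $f=0$ on the other cells. Then $\sum_if(X_i,Y_i)\ge0$. By (1), $f$ belongs to a nonrandom family of $e^{o(n)}$ functions. By (F4),

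$$\delta_n=e^\Lambda\sum_{w\in G}\ \sum_{A_j\cap S\ne\emptyset}\int_{A_j}|M_j(w)-M_x(w)|\,\mu(dx)\to0 .$$

If $J_n>\varepsilon$, then $g(x)=T_xm_n(x)$ satisfies $|g|\le1$ and $\int|g-m|\,d\mu>\varepsilon-\eta$. Writing $P$ for the law of $(X,Y)$, we then obtain from (16)

$$\int e^f\,dP\le r_n:=\mu(S^c)+e^\eta\delta_n+e^{3\eta}\big(R(\varepsilon-\eta)+\eta\big).$$

For any fixed $f$ with this property, Markov's inequality gives $\mathbb P(\sum_if(X_i,Y_i)\ge0)\le r_n^n$. Hence $\mathbb P(J_n>\varepsilon)\le e^{o(n)}r_n^n$. Take $n$-th roots and let $n\to\infty$. Then let $S$ increase to $\mathbb R^d$ and $\eta\downarrow0$.

(b) Let $g$ be admissible in the definition of $R(\varepsilon)$. The function $\rho_x$ is log-concave and maximal at $m(x)$. Replacing $g$ by $(1-\delta)g+\delta m$, with $\delta$ small, therefore preserves admissibility and does not decrease $\rho_x(g(x))$. Full range implies $|m|<1$ almost everywhere, so we may assume $|g|<1$.

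By full range again, there is a measurable $w(x)$ such that tilting the conditional law of $Y$ by $e^{w(x)y}$ gives it mean $g(x)$. This $w(x)$ attains the infimum defining $\rho(x):=\rho_x(g(x))$, and $\rho(x)>0$. Put $r=\int\rho\,d\mu$, and define a law $Q$ by

$$\frac{dQ}{dP}=\frac{e^Z}r,\qquad Z=w(X)\big(Y-g(X)\big).$$

Under $Q$, the law of $X$ is $\rho\,d\mu/r$ and the regression function is $g$. The negative part of $Z$ has $Q$-mean at most $1/(er)$, and $\mathbb E_Q(Z\mid X)=0$. So $Z$ is $Q$-integrable with mean zero.

Choose $\gamma>0$ with $\int_{\{\rho>\gamma\}}|g-m|\,d\mu>\varepsilon$. We have

$$\int|\hat m_n-m|\,d\mu\ge\int_{\{\rho>\gamma\}}|g-m|\,d\mu-\frac1\gamma\int|\hat m_n-g|\,\rho\,d\mu .$$

Consistency under $Q$ shows that the event $E_n=\{\int|\hat m_n-m|\,d\mu>\varepsilon\}$ has $Q^n$-probability tending to one. By the law of large numbers, for each $\eta>0$,

$$P^n(E_n)\ge r^ne^{-n\eta}\,Q^n\Big(E_n\cap\Big\{\sum_iZ_i\le n\eta\Big\}\Big)=r^ne^{-n\eta}(1-o(1)).$$

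Take $n$-th roots, let $\eta\downarrow0$, and take the supremum over $g$.

(c) If $Y=\pm1$ and $|m|<1$, then $\rho_x(a)=\exp(-D(\pi_a\|\pi_{m(x)}))$. Fix $t\in(\varepsilon,2)$.

If $t\le t_*$, choose $(a,b)$ attaining $L(t)$. Then $|b|<1$, since $a\ne b$ and $L(t)<\infty$. Taking $m\equiv b$ and $g\equiv a$ gives $R(\varepsilon)\ge\psi(t)$.

If $t>t_*$, write $t=vt_*+2(1-v)$. On a set of measure $v$, let $(g,m)$ be a pair attaining $L(t_*)$. On the rest, put $g=1$ and $m=-1+\gamma$, where $0<\gamma<\min(1,t-\varepsilon)$. Then $\int|g-m|\,d\mu\ge t-\gamma>\varepsilon$, and so

$$R(\varepsilon)\ge ve^{-L(t_*)}=\psi(t).$$

Since $\psi$ is continuous, it remains to choose $t$ close enough to $\varepsilon$. ∎
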